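# Recovering a Cluster from Random Seeds with a Strongly-Local Spectral and Flow Method

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic task in graph-based learning is to identify a low-conductance target set from seeds drawn at random from it. We determine, up to the exponent of a logarithm, by what factor the small sets of a graph must out-expand the target to guarantee that this is possible. Suppose the target has conductance $\varphi$ and the seeds have density $\gamma$ in it. For any fixed $\varepsilon,\delta>0$, our strongly-local algorithm either recovers the target up to an $\varepsilon$ fraction of its volume, or exhibits a set of volume $O(\gamma^{-1-\delta})$ and conductance $O(\varphi\sqrt{\log(1/\gamma)})$. The target need not be well connected, and there is no Cheeger square root. The algorithm reroutes the graph with a multicommodity flow, diffuses the seeds, and sharpens the boundary with a minimum cut. We also prove that the factor $\sqrt{\log(1/\gamma)}$ cannot be replaced by a constant, or even by $o(\log^{1/4}(1/\gamma))$, for any estimator.

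## 1 Introduction and Related Work

Veldt, Gleich, and Mahoney (2016) tested their cut improvement algorithm SimpleLocal by drawing 75 random voxels from a brain ventricle and asking for the rest. The flow method followed the boundary closely but found only 59% of the ventricle. A spectral method found 99% of it, with a precision of 14%. They suggested that spectral methods should be used to expand the seeds and flow methods to contract the result, and they asked for a better understanding of the tradeoff between the two.

This paper studies the question behind that experiment: when do random seeds determine a low-conductance set, and can it then be found locally? One obstruction is evident. If the seeds have density $\gamma$, then a loosely attached piece of volume well below $1/\gamma$ usually contains no seed, and we cannot tell whether it belongs to the target. We show that small sets of low conductance are the only obstruction, provided that "low" allows a polylogarithmic factor in $1/\gamma$. We also show that such a factor is unavoidable.

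**Recovery from seeds.** Existing local guarantees for recovering a target assume that it is well connected internally (Zhu et al., 2013; Orecchia & Zhu, 2014; Wang et al., 2017). This excludes targets with bottlenecks. Detection sets and sample sets need no such assumption, but they use about as many samples as the target has boundary edges (Kleinberg, 2004; Feige & Mahdian, 2006; Anand et al., 2024).

**Spectral methods, flow methods, and their combination.** Heat-kernel arguments relate the low eigenspace of a graph to its small sparse sets, but turn conductance $\varphi$ into $\sqrt\varphi$ (Arora, Barak & Steurer, 2010; Oveis Gharan & Trevisan, 2012; Kwok & Lau, 2012). Expander flows avoid the square root (Arora, Rao & Vazirani, 2009). The work closest to ours is by Arora, Ge, and Sinop (2013), who introduced small-set expander flows and combined them with an eigenspace computation and cut improvement. They find a near-optimal sparsest cut in time $2^{O(r)}\operatorname{poly}(n)$ when sets of size $n/r$ expand $\sqrt{\log n\log r}$ times more than that cut. We follow this architecture. Our factor does not depend on $n$, and our algorithm is strongly-local.

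**Cut improvement.** If a reference set covers a $\gamma$ fraction of the target, then Improve (Andersen & Lang, 2008), LocalImprove (Orecchia & Zhu, 2014), and SimpleLocal return a set of conductance roughly $\varphi/\gamma$. That set may be far smaller than the target. Without seeds, small-set expansion for a target of size $M$ can be approximated within $O(\sqrt{\log n\log(n/M)})$ (Bansal et al., 2011), or within the logarithm of the cut size (Anand et al., 2024). For balanced cuts, Manurangsi and Trevisan (2018) obtain the ratio $O(\sqrt{\log(1/\gamma)})$ in time $2^{\gamma n}$.

**Summary of Contributions.** We first prove a structural result linking flows and eigenvalues (Theorem 1). Suppose SimpleLocal finds no set of score at most $\psi$ from any member of a family of reference sets of volume at most $k$. Then a single multicommodity flow gives prescribed functions on all of those sets Rayleigh quotient $\Omega(\psi/\sqrt{\log k})$.

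Our main result is the algorithm SeedRecover (Theorem 3). In time polynomial in the volume of the target, it either recovers the target or returns a set of volume $O(\gamma^{-1-\delta})$ and conductance $O(\varphi\sqrt{\log(2/\gamma)})$. For example, take any graph with the isoperimetry of a three-dimensional grid, and a target of volume $M$ and conductance $O(M^{-1/3})$. Sample sets call for about $M^{2/3}$ seeds and a Cheeger-type analysis for about $M^{1/2}$. Theorem 3 needs $O(M^\delta)$. A non-local variant improves the factor $1/\gamma$ of cut improvement to $O(\sqrt{\log(2/\gamma)})$ for random seeds in every graph, and returns a set of the right volume (Theorem 4).

Finally, we construct graphs in which all sets up to any prescribed size expand $\Omega(\log^{1/4}(1/\gamma))$ times more than the target, and yet every estimator misclassifies 40% of the nodes (Theorem 5). The correct exponent therefore lies between $1/4$ and $1/2$. We do not determine it.

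## 2 Preliminaries and Notation

Let $G=(V,E)$ be a finite undirected graph with positive integer edge weights $c_e$ and positive integer node weights $w_v$. Let $\Delta$ be an integer such that each node $v$ has weighted degree at most $\Delta w_v$. We write $\operatorname{cut}(S,T)$ for the weight of the edges between disjoint sets, and put
$$\operatorname{vol}(S)=\sum_{v\in S}w_v,\qquad \partial S=\operatorname{cut}(S,\bar S),\qquad \phi(S)=\frac{\partial S}{\operatorname{vol}(S)}.$$
We call $\phi$ conductance. It is the usual conductance of the smaller side when $w$ is the degree, and it is edge expansion when $w=1$.

The target is a set $C$. The algorithm is given $\Delta$, the volume $M=\operatorname{vol}(C)$, and an integer $B$ with $\max(1,\partial C)\le B\le\Delta M$. Put $\varphi=B/M$. The algorithm also receives two batches of $s\le M$ independent seeds, each equal to $v\in C$ with probability $w_v/M$. The seed density is $\gamma=s/M$.

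For a reference set $R$, we use the SimpleLocal score with sink parameter one,
$$\bar\phi_R(S)=\frac{\partial S}{\operatorname{vol}(S\cap R)-\operatorname{vol}(S\setminus R)},$$
which is $+\infty$ unless the denominator is positive. If the score is finite, then
$$\phi(S)\le\bar\phi_R(S)\quad\text{and}\quad\operatorname{vol}(S)\le2\operatorname{vol}(R).\tag{1}$$
Dinkelbach's iteration optimizes such ratios by a sequence of minimum cuts. The integer denominators decrease along the sequence, which bounds its length.

We compute minimum cuts locally as in the 3StageFlow procedure of Veldt et al. Suppose the source edges have total capacity $Q$ and each node $v$ has a sink edge of capacity $\eta w_v$. We augment to a maximum flow in the part of the graph read so far, read the adjacency list of every node whose sink edge has become saturated, and repeat. Sink edges stay saturated, so the nodes read have volume at most $Q/\eta$. When no new sink edge saturates, the flow is maximum in the whole graph.

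## 3 Rerouting a Graph for Diffusion

In this section we replace the graph by one on which diffusion spreads quickly, without increasing any cut.

Fix $A\subseteq V$ and contract $V\setminus A$ to one node $o$, which is isolated if $A=V$. A *demand graph* $K$ assigns a weight $K_{uv}\ge0$ to each pair in $A\cup\{o\}$. It is *routable* if a multicommodity flow in the contracted graph sends $K_{uv}$ between all pairs simultaneously within the capacities $c_e$. Routable demand graphs form a polytope.

Functions on $A$ are extended by $g(o)=0$ and carry the inner product $\langle f,g\rangle=\sum_v w_vf(v)g(v)$, with norm $\|\cdot\|$. Define the self-adjoint operator $L_K$ by
$$\langle g,L_Kg\rangle=\mathcal E_K(g)=\sum_{\{u,v\}}K_{uv}(g(u)-g(v))^2 .$$
For routable $K$,
$$\mathcal E_K(\mathbf 1_S)\le\partial S\qquad\text{for all }S\subseteq A.\tag{2}$$

### 3.1 A Lipschitz Approximation Lemma

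The following lemma plays the role of the structure theorem of Arora, Rao, and Vazirani. Taking a Lipschitz envelope of a Gaussian process and projecting back is the method of Marcus and Pisier (1984) and Johnson and Lindenstrauss (1984). Related envelopes appear in Naor, Rabani, and Sinclair (2005) and Kolmogorov and Spalding-Jamieson (2026). Structure theorems that depend on local growth are due to Chang, Naor, and Ren (2025). We write $|\cdot|$ for the Euclidean norm.

**Lemma 1.** *Let $(X,d)$ be a finite pseudometric space. Let $x_v\in\mathbb R^r$, for $v\in X$, satisfy $|x_u-x_v|^2\le d(u,v)$, and suppose each coordinate is nonzero at no more than $k$ points, where $k\ge1$. Put $\omega=\sqrt{2\ln(48k)}$. Then there are nonnegative vectors $h_v\in\mathbb R^r$, with $h_v=0$ whenever $x_v=0$, such that*
$$\|h_u-h_v\|_1\le7000\,\omega\,d(u,v),\qquad \sum_{i:\,x_v(i)\ne0}h_v(i)-\sum_{i:\,x_v(i)=0}h_v(i)\ge\frac{|x_v|^2}{2}.$$

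*Proof.* Let $\rho_u=\max_v(|x_v|^2-2d(u,v))$. This function is 2-Lipschitz. Since $|x_v|^2\le2|x_u|^2+2d(u,v)$, it satisfies $|x_u|^2\le\rho_u\le2|x_u|^2$.

Let $\bar x_v=x_v/|x_v|$, or $0$ if $x_v=0$. Let $\chi$ clip a real number to $[-\omega,\omega]$, and put $\kappa=2304\,\omega$. For a standard Gaussian vector $\xi\in\mathbb R^r$, define
$$F_u(\xi)=\max_{v\in X}\{\rho_u\,\chi(\xi\cdot\bar x_v)-\kappa\,d(u,v)\},\qquad y_u=\mathbb E[\xi F_u(\xi)].$$
For every $\xi$ we have $|F_u-F_{u'}|\le(2\omega+\kappa)d(u,u')$. Any scalar random variable $Z$ satisfies $|\mathbb E[\xi Z]|\le(\mathbb EZ^2)^{1/2}$, so
$$|y_u-y_{u'}|\le2306\,\omega\,d(u,u').\tag{3}$$

If $x_u=0$, then $F_u=0$ and $y_u=0$. Suppose $x_u\ne0$. Comparison with the term $v=u$ shows that the maximum is always attained in
$$X_u=\{v:\kappa\,d(u,v)\le2\omega\rho_u\}.$$
For $v\in X_u$,
$$|\bar x_u-\bar x_v|^2\le\frac{4|x_u-x_v|^2}{|x_u|^2}\le\frac{8d(u,v)}{\rho_u}\le\frac1{144},$$
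and in particular $(\bar x_u\cdot\bar x_v)^2\ge1/2$. By Cauchy–Schwarz,
$$\sum_v(\bar x_u\cdot\bar x_v)^2\le\sum_v\sum_{i:\,x_v(i)\ne0}\bar x_u(i)^2\le k .$$
Hence $|X_u|\le2k$.

The function $F_u$ is piecewise linear in $\xi$. Almost everywhere, its gradient is either $\rho_u\bar x_v$ for some $v\in X_u$ or zero. The second case requires $|\xi\cdot\bar x_v|\ge\omega$ for some $v\in X_u$, which has probability at most $4ke^{-\omega^2/2}=1/12$. Gaussian integration by parts gives $y_u=\mathbb E\nabla F_u$. Therefore
$$|y_u-\rho_u\bar x_u|\le\rho_u/12+\rho_u/12=\rho_u/6.\tag{4}$$

Let $\Psi(y)=(y(i)^2/|y|)_i$, with $\Psi(0)=0$. Its derivative in direction $a$ has entries $2y(i)a(i)/|y|-y(i)^2(y\cdot a)/|y|^3$, so $\Psi$ is 3-Lipschitz from $\ell_2$ to $\ell_1$. Put $h_u=\Psi(y_u)$. The first claim follows from (3).

The vector $\Psi(\rho_u\bar x_u)$ has the same support as $x_u$, and its entries sum to $\rho_u$. By (4), it is within $\rho_u/2$ of $h_u$ in $\ell_1$. This gives the second claim. ∎

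### 3.2 Relating SimpleLocal Scores to Rayleigh Quotients

**Theorem 1.** *Let $g_1,\dots,g_r$ be nonzero functions on $A$ whose supports $R_i$ have volume at most $k$, and let $\Lambda>0$. At least one of the following holds.*

1. *Some routable $K$ has $\mathcal E_K(g_i)\ge\Lambda\|g_i\|^2$ for all $i$.*
2. *For some $i$ and some $S\subseteq A$, we have $\bar\phi_{R_i}(S)\le14000\,\Lambda\sqrt{2\ln(48k)}$.*

*Proof.* Normalize so that $\|g_i\|=1$, and suppose the first alternative fails. By the minimax theorem, some probability vector $\pi$ satisfies $\sum_i\pi_i\mathcal E_K(g_i)<\Lambda$ for every routable $K$. Put $x_v=(\sqrt{\pi_i}\,g_i(v))_i$. Then $x_o=0$, $\sum_vw_v|x_v|^2=1$, and
$$\max_{K\text{ routable}}\ \sum_{\{u,v\}}K_{uv}|x_u-x_v|^2<\Lambda .$$

Linear programming duality gives edge lengths $\ell_e\ge0$ with $\sum_ec_e\ell_e<\Lambda$ such that every $u$–$v$ path has length at least $|x_u-x_v|^2$. Let $d$ be the minimum of 4 and the shortest-path distance. Since $w_v\ge1$, we have $|x_v|\le1$ and $|R_i|\le k$. Thus Lemma 1 applies on $A\cup\{o\}$.

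For $\theta>0$, let $S_{i,\theta}=\{v:h_v(i)>\theta\}$, which is a subset of $A$. The two conclusions of the lemma give
$$\sum_i\int_0^\infty\partial S_{i,\theta}\,d\theta<7000\,\omega\Lambda$$
and
$$\sum_i\int_0^\infty\big(\operatorname{vol}(S_{i,\theta}\cap R_i)-\operatorname{vol}(S_{i,\theta}\setminus R_i)\big)\,d\theta\ge\frac12 .$$
So some $S_{i,\theta}$ has a positive denominator and score at most $14000\,\omega\Lambda$. ∎

**Remark.** The Gaussian construction is needed only in the analysis. An algorithm finds the set by minimizing the SimpleLocal score for each $R_i$.

### 3.3 The Reroute Procedure

Fix $k=4^t$ with $t\ge1$, and a rational $\lambda>0$. Let $P=(I+2L_K/\lambda)^{-1}$, which is a PageRank operator of $K$. Let $p^v=\mathbf 1_v/w_v$ be the unit mass at $v$. We call $K$ *spreading* if
$$\|P^tp^v\|^2\le4/k\qquad\text{for all }v\in A.$$
The next lemma is the standard Nash truncation argument, as used by Arora, Barak, and Steurer.

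**Lemma 2.** *If $\|P^tp^v\|^2>4/k$, then for some $1\le j\le t$ the function $g=(P^jp^v-1/k)_+$ has support of volume at most $k$ and satisfies $\mathcal E_K(g)<\lambda\|g\|^2$.*

*Proof.* The operator $P$ is a self-adjoint contraction, it is entrywise nonnegative, and $P\mathbf 1\le\mathbf 1$. So for $j\le t$, the function $p_j=P^jp^v$ is nonnegative, has $\langle p_j,\mathbf 1\rangle\le1$, and has $\|p_j\|^2>4/k$. Its truncation $g_j=(p_j-1/k)_+$ therefore has support of volume at most $k$, and
$$\mathcal E_K(g_j)\le\mathcal E_K(p_j),\qquad\|g_j\|^2\ge\|p_j\|^2-2/k\ge\|p_j\|^2/2 .$$
If the conclusion fails for every $j$, then
$$\|p_{j-1}\|\,\|p_j\|\ge\langle p_{j-1},p_j\rangle=\|p_j\|^2+\tfrac2\lambda\mathcal E_K(p_j)\ge2\|p_j\|^2 .$$
Since $\|p_0\|\le1$, this gives $\|p_t\|^2\le4^{-t}=1/k$, a contradiction. ∎

> **Algorithm 1: Reroute**$(A,k,\lambda)$
>
> Start with an empty list of functions, and repeat:
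> 1. Find the routable $K$ of least Euclidean norm such that $\mathcal E_K(g)\ge3\lambda\|g\|^2$ for every listed $g$.
> 2. If there is none, minimize $\bar\phi_{\operatorname{supp}g}(S)$ over listed $g$ and $S\subseteq A$, and return $S$.
> 3. If $K$ is spreading, return $K$.
> 4. Otherwise take $g$ from Lemma 2 and scale it to have maximum 1. Round its entries down to a precision that keeps $\mathcal E_K(g)<2\lambda\|g\|^2$, and add it to the list.

Call a nonempty set $U$ a *fragment* if
$$\operatorname{vol}(U)\le2k\qquad\text{and}\qquad\phi(U)\le\psi:=42000\,\lambda\sqrt{2\ln(48k)} .$$

**Theorem 2.** *Reroute returns a fragment or a routable spreading $K$. Its runtime is polynomial in $\Delta\operatorname{vol}(A)$, $t$, $1/\lambda$, and the bit length of $\lambda$.*

*Proof.* A set returned in step 2 is a fragment by Theorem 1 and (1).

Let $K$ and $K'$ be consecutive solutions in step 1. Since $K$ is the least-norm point of a convex set containing $K'$,
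$$|K'|^2\ge|K|^2+|K'-K|^2 .$$
The new function $g$ satisfies $\mathcal E_{K'}(g)-\mathcal E_K(g)\ge\lambda\|g\|^2$. It is nonnegative, so $(g(u)-g(v))^2\le\|g\|^2$ for every pair. Hence $\|K'-K\|_1\ge\lambda$, and $|K'-K|\ge\lambda/(|A|+1)$.

A routable graph has total weight at most $\Delta\operatorname{vol}(A)$. So the number of rounds is polynomial, and inverse-polynomial precision suffices in step 4. Step 1 is a convex quadratic program in the edge flows, which can be solved exactly in polynomial time (Kozlov, Tarasov & Khachiyan, 1979). ∎

## 4 SeedRecover Algorithm

### 4.1 The Three Stages

Fix rational constants $\varepsilon,\delta\in(0,1)$, and set
$$\beta=\frac{\varepsilon^2}{1500},\qquad\lambda_0=\frac{12\varphi}{\beta^2},\qquad\lambda=\frac{6\lambda_0}{\delta},\qquad\alpha=\frac{2\varphi}{\varepsilon}.$$
Let $k=4^t$ be the least power of four that is at least $(4/(\beta^2\gamma))^{1+\delta}$. Choose a rational $\tau>0$ with $\beta k^{-\delta/2}\le\tau^2\le2\beta k^{-\delta/2}$. Since $e^{2/3}<2$ and $(1+\delta)(1-\delta/2)\ge1$,
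$$(1+2\lambda_0/\lambda)^{2t}\le k^{\delta/2},\qquad k^{1-\delta/2}\ge\frac4{\beta^2\gamma}.\tag{5}$$
With these choices, a fragment has volume $O(\gamma^{-1-\delta})$ and conductance $O(\varphi\sqrt{\log(2/\gamma)})$. The constants depend only on $\varepsilon$ and $\delta$.

To stay local, we first confine the computation to a region $A$. The region is built from neighborhoods with the following property, proved in Appendix A.

**Lemma 3.** *Given a node $v$ with $w_v\le M$, one can deterministically compute, in time $\operatorname{poly}(\Delta M)$, a set $N(v)$ of volume at most $5\Delta^2M^3$ with the following property. For every $D\ni v$ with $\operatorname{vol}(D)\le M$, there is a set $T$ such that*
$$v\in T\subseteq D\cap N(v)\qquad\text{and}\qquad\operatorname{cut}(T,D\setminus T)\le\tfrac12\operatorname{cut}(T,\bar D).$$

> **Algorithm 2: SeedRecover**
>
> **Stage 1. Expansion.** Let $A_0$ be the union of the sets $N(v)$ over the first batch of seeds. Let $A$ minimize $\partial A+\operatorname{vol}(A)/(M+1)$ subject to $A\supseteq A_0$.
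>
> **Stage 2. Diffusion.** Run Reroute$(A,k,\lambda)$. If it finds a fragment, return it. Otherwise let $\Theta=P^t(P^t+\tau I)^{-1}$ and compute $\hat f=\gamma^{-1}\sum_v\Theta p^v$. The sum is over the seeds of the second batch that lie in $A$, with multiplicity. Put $R=\{v\in A:\hat f(v)\ge1/2\}$.
>
> **Stage 3. Contraction.** Return a set $S\subseteq A$ that minimizes $\partial S+\alpha\operatorname{vol}(S\triangle R)$.

Stage 3 is one minimum cut in the augmented graph of SimpleLocal, with reference set $R$.

### 4.2 Coverage of the Target

Put $k_0=16/(\beta\gamma)$. A *pocket* is a nonempty set of volume at most $k_0$ and conductance at most $\lambda_0$.

**Lemma 4.** *We always have $\partial(C\cap A)\le\partial C$. With probability at least $0.97$, either $A$ contains a pocket or $\operatorname{vol}(C\setminus A)\le100\beta M$.*

*Proof.* Comparing $A$ with $A\cup C$ gives $\partial(A\cup C)>\partial A-1$. By integrality, $\partial(A\cup C)\ge\partial A$. Submodularity then gives $\partial(C\cap A)\le\partial C$, and hence $\partial(C\setminus A)\le2B$.

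For $D\subseteq C$, let $D^*$ minimize $\partial S-\frac{\lambda_0}3\operatorname{vol}(S)$ over $S\subseteq D$. Comparison with $D$ gives
$$\operatorname{vol}(D^*)\ge\operatorname{vol}(D)-3\,\partial D/\lambda_0.\tag{6}$$
For $v\in D^*$, apply Lemma 3 to $D^*$. Write $a=\operatorname{cut}(T,D^*\setminus T)$ and $b=\operatorname{cut}(T,V\setminus D^*)$. Comparison with $D^*\setminus T$ gives $b-a\le\frac{\lambda_0}3\operatorname{vol}(T)$. Since $a\le b/2$, we have $\partial T=a+b\le3(b-a)$. Thus
$$N(v)\cap D^*\text{ contains a nonempty set of conductance at most }\lambda_0.\tag{7}$$

Let $Y$ be the set of $v\in C$ for which $N(v)$ contains a pocket. If a seed of the first batch lies in $Y$, then $A$ contains a pocket. There are two easy cases. If $M\le k_0$, then $Y\supseteq C^*$ by (7), and $\operatorname{vol}(C^*)\ge0.99M$ by (6). If $\operatorname{vol}(Y)\ge4/\gamma$, then the batch misses $Y$ with probability at most $e^{-4}<0.03$. We may therefore assume that $M>k_0$ and
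$$\operatorname{vol}(Y)<4/\gamma<\beta M/4 .$$

Let $\nu(u)=\Pr[u\in C\setminus A]$. Then
$$\sum_{uv\in E}c_{uv}|\nu(u)-\nu(v)|\le\mathbb E\,\partial(C\setminus A)\le2B .$$
So for some $\theta\in[\beta,2\beta]$, the set $D=\{u:\nu(u)>\theta\}\subseteq C$ has $\partial D\le2B/\beta$.

Suppose $\operatorname{vol}(D)\ge\beta M$. Then $\operatorname{vol}(D^*)\ge\beta M/2$ by (6), so at least half the volume of $D^*$ lies outside $Y$. By (7), each $v\in D^*\setminus Y$ has $\operatorname{vol}(N(v)\cap D^*)>k_0$. Double counting gives a node $u\in D^*$ with
$$\operatorname{vol}\{v\in C:u\in N(v)\}\ge k_0/2 .$$
For this node, $\nu(u)\le e^{-\gamma k_0/2}=e^{-8/\beta}<\beta$, which contradicts $u\in D$.

Hence $\operatorname{vol}(D)<\beta M$, and $\mathbb E\operatorname{vol}(C\setminus A)\le\operatorname{vol}(D)+2\beta M\le3\beta M$. Markov's inequality completes the proof. ∎

**Lemma 5.** *If $A$ has a routable spreading $K$, then $A$ contains no pocket.*

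*Proof.* Let $T\subseteq A$ be nonempty with $\phi(T)\le\lambda_0$. The function $x\mapsto(1+2x/\lambda)^{-2t}$ is convex and decreasing. Jensen's inequality for the spectral measure of $\mathbf 1_T$, together with (2) and (5), gives
$$\|P^t\mathbf 1_T\|^2\ge k^{-\delta/2}\operatorname{vol}(T).$$
On the other hand, $\mathbf 1_T=\sum_{v\in T}w_vp^v$, so $\|P^t\mathbf 1_T\|^2\le4\operatorname{vol}(T)^2/k$. Therefore
$$\operatorname{vol}(T)\ge k^{1-\delta/2}/4\ge1/(\beta^2\gamma)>k_0 .\qquad∎$$

### 4.3 Accuracy of Diffusion and Contraction

**Lemma 6.** *Let $A$ and a routable spreading $K$ be independent of the second batch, and suppose $\partial(C\cap A)\le\partial C$. With probability at least $0.95$, the set $S$ of Stage 3 satisfies*
$$\operatorname{vol}(S\triangle(C\cap A))\le(\varepsilon/2+640\beta)M,\qquad\partial S\le\partial C+\varepsilon B .$$

*Proof.* Let $f=\mathbf 1_{C\cap A}$. Then $\mathbb E\hat f=\Theta f$. We bound the bias and the variance separately.

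By (2), the component of $f$ on eigenvalues of $L_K$ above $\lambda_0$ has squared norm at most $B/\lambda_0\le\beta M$. On the other eigenspaces, $P^t\succeq k^{-\delta/4}I$ by (5), so $(I-\Theta)^2\preceq\tau^2k^{\delta/2}I\preceq2\beta I$ there. Since $0\preceq\Theta\preceq I$,
$$\|f-\Theta f\|^2\le3\beta M .$$

The seeds are independent, and $\|\Theta p^v\|\le\|P^tp^v\|/\tau$. Using (5) again,
$$\mathbb E\|\hat f-\Theta f\|^2\le\frac s{\gamma^2}\cdot\frac4{k\tau^2}\le\frac{4M}{\gamma\beta k^{1-\delta/2}}\le\beta M .$$

So $\mathbb E\|\hat f-f\|^2\le4\beta M$. At each node of $R\triangle(C\cap A)$ the error is at least $1/2$. By Markov's inequality, this set has volume at most $320\beta M$ with probability at least $0.95$.

On that event, comparing $S$ with $C\cap A$ gives
$$\partial S+\alpha\operatorname{vol}(S\triangle R)\le\partial C+320\alpha\beta M .$$
The last term equals $640\beta B/\varepsilon\le\varepsilon B$, which proves the bound on $\partial S$. Dividing by $\alpha$ gives $\operatorname{vol}(S\triangle R)\le(\varepsilon/2+320\beta)M$. The triangle inequality proves the other bound. ∎

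### 4.4 Strong-locality and Runtime Guarantee

The set $A_0$ has volume at most $5\Delta^2M^4$. Comparing $A$ with $A_0$ gives
$$\operatorname{vol}(A)\le(M+1)\,\partial A_0+\operatorname{vol}(A_0)\le15\Delta^3M^5 .$$
We find $A$ by one local minimum cut. Each node has sink capacity $w_v/(M+1)$, and each $v\in A_0$ has source capacity $(\Delta+1)w_v$, which forces it onto the source side.

Stages 2 and 3 use only the edges incident to $A$. Since $\lambda\ge1/M$ and $t=O(\log 2M)$, Theorem 2 shows that the total time is $\operatorname{poly}(\Delta M)$, whatever the size of $G$. We have not tried to reduce the degree of this polynomial.

### 4.5 Recovery and Cut Quality Guarantees

**Theorem 3.** *Fix $\varepsilon,\delta\in(0,1)$. For every graph and every target $C$, SeedRecover runs in time $\operatorname{poly}(\Delta M)$. With probability at least $0.9$, it returns one of the following.*

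1. *A set $S$ with $\operatorname{vol}(S\triangle C)\le\varepsilon\operatorname{vol}(C)$ and $\partial S\le\partial C+\varepsilon B$.*
2. *A fragment, which has volume $O(\gamma^{-1-\delta})$ and conductance $O(\varphi\sqrt{\log(2/\gamma)})$.*

*In particular, in a graph with no fragment, the first outcome has probability at least $0.9$.*

*Proof.* If no fragment is returned, then $K$ is spreading, and $A$ contains no pocket by Lemma 5. The failure events of Lemmas 4 and 6 have total probability at most $0.08$. Outside them, the bound on $\partial S$ holds and
$$\operatorname{vol}(S\triangle C)\le(\varepsilon/2+740\beta)M\le\varepsilon M .\qquad∎$$

The last assertion needs at least of order $M^{\delta/(1+\delta)}$ seeds to apply, since otherwise $C$ is itself a fragment.

**Remark (exact boundaries).** Suppose $C$ is locally stable, meaning that
$$\partial S'>\partial C+\alpha\operatorname{vol}(S'\triangle C)$$
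for every $S'\ne C$ with $\operatorname{vol}(S'\triangle C)\le\varepsilon M$. Then, on the successful event of the proof, $S=C$ exactly. Indeed, stability first forces $C\cap A=C$. Stage 3 then gives $\partial S\le\partial C+\alpha\operatorname{vol}(S\triangle C)$, which forces $S=C$.

If we may read the whole graph, we can remove fragments as we find them. This gives a guarantee with no expansion hypothesis.

**Theorem 4.** *Suppose $2k\le\varepsilon M$. In every graph, given the seeds, we can find in time $\operatorname{poly}(\Delta\operatorname{vol}(V))$, with probability at least $0.9$, a set $S'$ such that*
$$|\operatorname{vol}(S')-M|\le\varepsilon M\qquad\text{and}\qquad\partial S'=O\big(B\sqrt{\log(2/\gamma)}\big).$$

*Proof.* Start with $U_0=\emptyset$. Run Reroute on the whole induced graph $G[V\setminus U_j]$, keeping the original node weights. If it returns a fragment of that graph, add the fragment to $U_j$ to form $U_{j+1}$. By induction, $\partial U_j\le\psi\operatorname{vol}(U_j)$. If $\operatorname{vol}(U_j)$ reaches $M$, return $U_j$. Its volume is at most $M+2k$.

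Otherwise the process ends with a set $U$ of volume less than $M$ and a spreading $K$ for $G[V\setminus U]$. The proof of Lemma 6 applies in this induced graph, with $f=\mathbf 1_{C\setminus U}$. With probability at least $0.95$, it yields $S$ with
$$\operatorname{vol}(S\triangle(C\setminus U))\le\varepsilon M,\qquad\partial S\le2B+\partial U .$$
In particular, $\operatorname{vol}(S)\le(1+\varepsilon)M$ and $\operatorname{vol}(S\cup U)\ge(1-\varepsilon)M$. Return $S\cup U_j$ for the least $j$ at which its volume is at least $(1-\varepsilon)M$. This set has volume at most $(1+\varepsilon)M$ and cut at most $2B+2\psi M$. ∎

## 5 A Lower Bound for Every Estimator

One might hope that a constant factor between the conductance of small sets and that of the target is enough for recovery. The next theorem rules this out, even if "small" means far larger than $1/\gamma$ and computation is unlimited.

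**Theorem 5.** *There is a constant $a>0$ with the following property. For every sufficiently small $\gamma>0$ and every $k$, there are a graph with $n$ nodes of unit weight, a number $\varphi$, and a random target $C$ such that:*

1. *$n/3\le|C|\le2n/3$ and $\phi(C)\le\varphi$.*
2. *Every nonempty set of at most $k$ nodes has conductance at least $a\,\varphi\log^{1/4}(1/\gamma)$.*
3. *Any estimator that is given the graph, $|C|$, and at most $2\gamma n$ seeds returns, with probability at least $0.99$, a set $S$ with $|S\triangle C|\ge0.4n$.*

The construction has two parts. The first is a group with $m$ generators that expands at small scales, although any $m-1$ of the generators generate a subgroup of bounded size. Such groups underlie the coset complexes of Kaufman and Oppenheim (2018). Ebrahimnejad and Oveis Gharan (2026) also apply high-dimensional expanders to sparsest cut.

The second part is a gadget that can carry a full flow in any one of $m$ coordinate directions, but in which every diagonal halfspace is cheap to cut. It discretizes the perimeter given by the $\ell_\infty$ norm of the gradient, in the spirit of Braides and Kreutz (2018). Throughout this section, $m$ is a sufficiently large integer.

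### 5.1 The Group

View $\mathbb F_3[z]^m$ as a vector space over $\mathbb F_3$ with basis $v_0,v_1,\dots$, where $v_{i+m}=zv_i$. For $j\in\mathbb Z_m$, let $u_j$ send $v_i$ to $v_i+v_{i+1}$ if $i\equiv j\pmod m$, and fix $v_i$ otherwise. Each $u_j$ is an elementary matrix over $\mathbb F_3[z]$ of order three, with entries of degree at most one.

Let $\Gamma_\infty$ be the group they generate, and let $\Gamma$ be its reduction modulo $z^N$, where $N>2k$. Let $\Gamma_j\le\Gamma$ be generated by the $u_i$ with $i\ne j$. Before reduction, these generators are unitriangular with entries in $\mathbb F_3$ in the basis $v_{j+1},\dots,v_{j+m}$ of $\mathbb F_3(z)^m$. Hence
$$|\Gamma_j|\le3^{m^2}.\tag{8}$$

**Lemma 7.** *For every $\Sigma\subseteq\Gamma$ with $|\Sigma|\le k$, one can choose indices $j(g)$, for $g\in\Sigma$, so that the $2|\Sigma|$ "children" $u_{j(g)}^{\pm1}g$ are all distinct. Moreover, $|\Gamma|\to\infty$ as $N\to\infty$.*

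*Proof.* In $\Gamma_\infty$, let the height of $g$ be the largest $i$ such that $v_i$ occurs in $gv_0$. Take $j(g)$ to be the height modulo $m$. Both children of $g$ then have height one greater than $g$, so $\Gamma_\infty$ is infinite.

If $g$ and $g'$ share a child, they have the same height and lie in the same coset $\langle u_{j(g)}\rangle g$. The other two elements of this coset are higher than $g$, so $g'=g$.

Reduction modulo $z^N$ is injective on elements of word length less than $N$. This proves the last claim. Now join two elements of $\Sigma$ when their distance in the Cayley graph is at most two. Different components cannot share a child. After a right translation, a component and all its neighbors lie within distance $2k$ of the identity. There we use the choice made in $\Gamma_\infty$. ∎

### 5.2 The Gadget

Let $\ell=4^m$ and $X=\{0,\dots,\ell-1\}^m$. The *pattern* of $x\in X$ is the function $b\mapsto\mathbf 1[b\cdot x>0]$ on $\{\pm1\}^m$. The gadget has node set $X$ and two kinds of edges.

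- Any two points with the same pattern are joined by a *heavy* edge of weight $\ell^{m-1}$.
- For each $x$, consider the patterns other than its own that occur among the points $x+e_j\in X$. For each such pattern, $x$ *owns* one edge of weight 1, which goes to one of those points having that pattern.

**Lemma 8.**

1. *For every $S\subseteq X$ and every $j$, at most $\partial S$ of the $\ell^{m-1}$ lines in direction $j$ meet both $S$ and its complement.*
2. *For every $b\in\{\pm1\}^m$, the set $\{x:b\cdot x>0\}$ has cut at most $5\ell^{m-1}/\sqrt m$.*

*Proof.* The first claim is immediate if a heavy edge is cut. Otherwise, membership in $S$ depends only on the pattern. Each split line then contains a point $x$ that is separated from $x+e_j$, and this $x$ owns a cut edge. Different lines give different owners.

For the second claim, let $x$ be uniform in $X$. We first show that for every integer $q$,
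$$\Pr[b\cdot x=q]\le\frac2{\ell\sqrt{m-1}}.\tag{9}$$
Write $x_j=y_j+\frac\ell2\eta_j$ for $j\ge2$, where $0\le y_j<\ell/2$ and the $\eta_j$ are fair bits. Given $y$, the equation can be solved for $x_1\in[0,\ell-1]$ for at most two values of $\sum_jb_j\eta_j$. Each value has probability at most $1/\sqrt{m-1}$, and $x_1$ equals the solution with probability $1/\ell$. This proves (9).

The halfspace cuts no heavy edge, and an owner $x$ of a cut edge has $b\cdot x\in\{0,1\}$. Suppose that $b'\cdot x\notin\{0,1\}$ for all $b'\ne\pm b$. Then the pattern of $x+e_j$ agrees with that of $x$ away from $\pm b$, and so it depends on $j$ only through $b_j$. Only one value of $b_j$ crosses the halfspace. Hence $x$ owns at most one cut edge.

Every other point owns at most $m$ edges. For a fixed $b'\ne\pm b$, the values of $b\cdot x$ and $b'\cdot x$ determine two coordinates of $x$ from the rest. So both lie in $\{0,1\}$ with probability at most $4/\ell^2$. The cut is therefore at most
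$$\ell^m\left(\frac4{\ell\sqrt{m-1}}+\frac{4m2^m}{\ell^2}\right)\le\frac{5\ell^{m-1}}{\sqrt m}.\qquad∎$$

### 5.3 Proof of Theorem 5

Put $J=12^{m^2}$ and $\gamma_0=(mJ)^{-2}$. Take the largest $m$ for which $\gamma_0\ge2\gamma$. Then $m=\Theta(\sqrt{\log(1/\gamma)})$.

The graph has node set $\Gamma\times X$, so $n=|\Gamma|\ell^m$. Each $\{g\}\times X$ is a copy of the gadget, with its coordinates indexed modulo $m$. Whenever $x_j=0$, we also join $(g,x)$ to $(u_jg,x)$ by a *gluing* edge of weight 1.

**Small sets expand.** Let $|S|\le k$, and let $\Sigma$ be the set of copies that $S$ meets. Let $\mu(g)$ be the fraction of copy $g$ that lies in $S$, and let $\partial_g$ be the weight cut inside that copy. By Lemma 8, $\mu(g)$ differs from the fraction of the face $\{x_j=0\}$ lying in $S$ by at most $\partial_g/\ell^{m-1}$. So if $g'=u_j^{\pm1}g$, and $\partial_{gg'}$ counts the cut gluing edges between the two copies, then
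$$\mu(g)-\mu(g')\le\frac{\partial_g+\partial_{g'}+\partial_{gg'}}{\ell^{m-1}} .$$

Sum this over $g\in\Sigma$ and the two children $g'$ given by Lemma 7. The children are distinct, so the left side sums to at least $\sum_g\mu(g)=|S|/\ell^m$. On the right, each cut edge is counted at most three times. Therefore
$$\phi(S)\ge\frac1{3\ell}.\tag{10}$$

**The targets are sparse.** Assign an independent uniform sign to each *label* $(j,\Gamma_jg)$. Let $b^g\in\{\pm1\}^m$ list the signs of the $m$ labels of $g$, and put
$$C=\{(g,x):b^g\cdot x>0\}.$$
The vectors $b^g$ and $b^{u_jg}$ can differ only in coordinate $j$, so $C$ cuts no gluing edge. By Lemma 8, $\partial C\le5n/(\ell\sqrt m)$. If $|C|\ge n/3$, then
$$\phi(C)\le\varphi:=\frac{15}{\ell\sqrt m}.$$
The bound (10) equals $\varphi\sqrt m/45$, which proves the second assertion.

**The targets cannot be learned.** By symmetry, each node belongs to $C$ with probability at most $1/2$. By (9), $\mathbb E|C|\ge0.49n$. Hence every fixed set $S$ has $\mathbb E|S\triangle C|\ge0.49n$.

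By (8), each label affects at most $3^{m^2}\ell^m=J$ nodes, and each node is affected by $m$ labels. The squared bounded differences thus sum to at most $mJn$. McDiarmid's inequality gives
$$\Pr[\,|S\triangle C|<0.4n\,]\le\exp\left(-\frac n{62mJ}\right).\tag{11}$$
It also shows that $n/3\le|C|\le2n/3$ with probability tending to one as $N\to\infty$.

Given the multiset of seeds, their order is independent of $C$ and can be treated as part of the estimator's randomness. Fix that randomness. The estimator then has at most $(n+1)(2e/\gamma_0)^{\gamma_0n}$ possible inputs, and hence at most that many outputs. For large $m$,
$$\gamma_0\ln(2e/\gamma_0)\le\frac1{124mJ}.$$
By (11) and a union bound, the probability that any of these outputs is within $0.4n$ of $C$ tends to zero as $N\to\infty$. Taking $N$ large and conditioning on $n/3\le|C|\le2n/3$ proves the first and third assertions. ∎

**Remark.** The weighted degrees in this graph are $\exp(O(m^2))$. We may add loops to make it regular and use degrees as node weights. The seeds remain uniform, ratios of conductances are unchanged, and $\log(1/\gamma)$ remains $\Theta(m^2)$. So the lower bound also holds for conductance in the usual sense.

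## 6 Conclusions and Discussion

Random seeds of density $\gamma$ determine a sparse target, and the target can be found in strongly-local time, once the sets of volume slightly above $1/\gamma$ out-expand it by a factor of order $\sqrt{\log(1/\gamma)}$. A factor of order $\log^{1/4}(1/\gamma)$ is necessary in general. This supports the proposal of Veldt et al. to expand spectrally and contract by flow. Our analysis uses flows once more, before the diffusion, and that step removes the Cheeger square root.

The correct exponent remains open. Trying all seed sets of size $M^\delta$ in Theorem 4 gives, in unweighted graphs, an $O(\sqrt{\log M})$-approximation for small-set expansion with size error $\varepsilon M$ in time $n^{O(M^\delta)}$. An efficient algorithm with a smaller exponent would therefore beat the $\sqrt{\log n}$ ratio for balanced separators in subexponential time. It would also be valuable to replace the quadratic programs in Reroute by a few maximum flows, since the present algorithm is polynomial but not practical.

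## A Proof of Lemma 3

We spread a large mass from $v$ and let each node absorb its own weight, always resolving the most congested cut first. The process is modeled on the large-$p$ limit of $p$-norm flow diffusion (Fountoulakis et al., 2020) and on inverse mean curvature flow (Huisken & Ilmanen, 2001).

**The process.** Let $Q=5\Delta^2M^3$. If the component of $v$ has volume less than $Q$, return it. Its intersection with $D$ then serves as $T$.

Otherwise start with $N_0=\emptyset$ and the mass vector $q_0=Q\mathbf 1_v$. Write $q(Z)=\sum_{u\in Z}q(u)$. While some $u\notin N_{j-1}$ has $q_{j-1}(u)>w_u$, choose $Z_j\subseteq V\setminus N_{j-1}$ to maximize
$$\frac{q_{j-1}(Z)-\operatorname{vol}(Z)}{\operatorname{cut}(Z,V\setminus(N_{j-1}\cup Z))}$$
among the sets with a positive numerator. Call the maximum $\theta_j$. Put $N_j=N_{j-1}\cup Z_j$ and
$$q_j(u)=q_{j-1}(u)+\theta_j\operatorname{cut}(Z_j,\{u\})\qquad\text{for }u\notin N_j .$$
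The output $N(v)$ is the last set $N_J$.

The ratio $\theta_1$ is finite because the component of $v$ has volume at least $Q$. If $\theta_j$ is finite, then every $Z\subseteq V\setminus N_{j-1}$ satisfies
$$q_{j-1}(Z)-\operatorname{vol}(Z)\le\theta_j\operatorname{cut}(Z,V\setminus(N_{j-1}\cup Z)),\tag{12}$$
with equality for $Z_j$. For $Z\subseteq V\setminus N_j$, apply (12) to $Z_j\cup Z$ and subtract the equality. This gives
$$q_j(Z)-\operatorname{vol}(Z)\le\theta_j\operatorname{cut}(Z,V\setminus(N_j\cup Z)).$$
So the ratios are finite and nonincreasing.

The equality for $Z_j$ also gives $q_j(V\setminus N_j)=Q-\operatorname{vol}(N_j)$. Hence $\operatorname{vol}(N_J)\le Q$ and $J\le Q$.

Each ratio has an integer denominator at most $\Delta Q$. Dinkelbach's iteration therefore finds $Z_j$ with polynomially many local minimum cuts, each with total source capacity at most $Q$. Each step multiplies the common denominator of the masses by at most $\Delta Q$, so all bit lengths are polynomial.

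**The guarantee.** Fix $D\ni v$ with $\operatorname{vol}(D)\le M$, and put
$$T_j=N_j\cap D,\qquad a_j=\operatorname{cut}(T_j,D\setminus T_j),\qquad b_j=\operatorname{cut}(T_j,\bar D).$$
Note that $v\in T_j$ for $j\ge1$. Let
$$y_j=\operatorname{vol}(T_j)+q_j(D\setminus N_j)$$
be the mass located in $D$. Then $y_0=Q$, and $y_J\le\operatorname{vol}(D)\le M$ by the stopping rule.

Each edge $e$ from $T_j$ to $D\setminus T_j$ has delivered mass at least $\theta_jc_e$, so $y_j\ge\theta_ja_j$. Applying (12) to $Z_j\cap D$ gives
$$q_{j-1}(Z_j\cap D)\le\operatorname{vol}(Z_j\cap D)+\theta_j\operatorname{cut}(Z_j\cap D,D\setminus N_j)+\theta_j(b_j-b_{j-1}).$$
The mass in the first two terms on the right stays in $D$. Therefore
$$y_{j-1}\le y_j+\theta_j(b_j-b_{j-1}).$$

Suppose $a_j>b_j/2$ for every $j\ge1$. By integrality, $a_j\ge(1+b_j)/2$, so $\theta_j\le2y_j/(1+b_j)$. Then
$$y_{j-1}\le y_j\left(1+2\,\frac{b_j-b_{j-1}}{1+b_j}\right)\le y_j\left(\frac{1+b_j}{1+b_{j-1}}\right)^2 .$$
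Multiply these inequalities, using $b_0=0$ and $b_J\le\partial D\le\Delta M$. We get
$$Q\le M(1+\Delta M)^2\le4\Delta^2M^3,$$
a contradiction. So some $T_j$ with $j\ge1$ has the required property. ∎
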